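# EFFICIENT ESTIMATION IN EMISSION TOMOGRAPHY WITH A BOUNDED BODY AND A GENERAL SCANNER

Claude

*Autonomous unpublished manuscript*

An emission scanner records random lines through a radioactive body, often with a time of flight attached to each line. We find the exact asymptotic minimax risk for estimating an analytic emission density at a point, when the body is bounded and the scanner is a stable weighted Radon transform. This covers three-dimensional positron emission tomography with finite aperture, attenuation and time of flight. The constant is the integral of the reciprocal symbol of the Fisher information over a convex set of frequencies given by pluripotential theory. The lower bound holds locally at every density, and penalized maximum likelihood attains it. Linear estimators can attain it with hyperplane data, but they lose an unbounded factor with line data in space. We also obtain the exact price of unknown attenuation factors in the presence of an arbitrarily weak reference source.

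*AMS subject classifications.* 62G05, 44A12, 62G20, 32U35.

*Key words and phrases.* Radon transform, exact minimax constant, penalized likelihood, time of flight, relative extremal function.

**1. Introduction.** In positron emission tomography (PET), each radioactive decay produces two photons which reveal a line through the place of the decay. The density $f$ of the tracer is then reconstructed either by a linear method, such as filtered backprojection, or by maximizing a likelihood [Shepp and Vardi (1982)]. Two basic questions are how accurately $f(x)$ can be recovered, and whether the second approach is better than the first.

Rates of convergence were found by Johnstone and Silverman (1990) and Korostelev and Tsybakov (1993), but rates do not separate the two approaches [O'Sullivan (1995)]. One needs exact constants. Building on Golubev and Levit (1996), Cavalier (2000) obtained such a constant for analytic densities and showed that filtered backprojection attains it.

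That result concerns an idealized experiment. The density is positive on all of $\mathbb R^N$, so it does not fit inside a scanner. The observations are hyperplanes, all detected equally well, whereas a scanner in space sees lines, misses many of them, and measures times of flight. Also, the lower bound is proved around one density, which is symmetric about $x$.

Later work gives pointwise rates for other classes and weights [Abhishek (2020), Brenner Miguel and Steck (2023)] and integrated constants for planar data in white noise [Hohmann and Holzmann (2016)]. Efficiency for fixed smooth functionals was studied by Bickel and Ritov (1995) and Monard, Nickl and Paternain (2019), and by Kuruc (1995), who found that backprojection is in general inefficient for them. For realistic scanners there are variance calculations for uniform objects [Tomitani (1981), Defrise, Townsend and Deconinck (1990)] and approximations that treat the Fisher information as locally shift invariant [Qi and Leahy (2000)]. To our knowledge, no exact pointwise minimax constant was known for a bounded body or for such a scanner.

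We find this constant for every bounded Lipschitz body and every stable scanner. It has two ingredients. The body determines a convex set $\Omega_x$ of frequencies which have to be estimated near $x$. The scanner determines the variance at each frequency, which is a *harmonic* mean of the intensities of the observations that see this frequency. For hyperplanes the mean has a single term. For lines in space it does not, and the optimal risk becomes a concave, nonaffine function of $f$. The risk of a linear estimator is convex in $f$, and this is why likelihood methods are better.

Freezing the Fisher information is the idea behind the approximations just cited, and our lower bound uses the Van Trees inequality as in Golubev and Levit (1996). Exact constants for direct observations on cube-like domains are due to Levit and Stepanova (2004). The variance we compute is the reciprocal of a regularized Christoffel function in the sense of Pauwels, Bach and Vert (2018). Sets like $\Omega_x$ go back to Bedford and Taylor (1986). Related local limits for polynomial spaces are in Kroó and Lubinsky (2013) and Huang (2026), and the construction of peak functions by $\bar\partial$-estimates is standard for Bergman kernels [see Berman (2009)].

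Section 2 describes the experiment and the estimator. Theorem 1 gives its exact risk and Theorem 2 the matching lower bound. Theorem 3 decides when a linear estimator can be efficient, and Theorem 4 treats unknown attenuation. Section 3 contains the proofs.

**2. Problem statement and results.** Let $N\ge2$ and $1\le k\le N-1$. The body is a known bounded open set $D\subset\mathbb R^N$ with Lipschitz boundary, and $x\in D$ is fixed. Functions on $D$ are extended by zero, and $\|\cdot\|_\infty$ is the supremum norm on $D$.

We write a $k$-plane as $\ell=(\theta,v)$, where $\theta$ is a $k$-dimensional subspace and $v\in\theta^\perp$. Let $d\theta$ be the invariant probability measure and $d\ell=dv\,d\theta$. The plane through $x$ with direction $\theta$ is $\ell_\theta$. Put $RF(\ell)=\int_\ell F$ and $\hat F(\xi)=\int F(y)e^{i\xi\cdot y}dy$. Let $\rho_j$ be the area of $S^{j-1}$, with $\rho_1=2$.

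The projection theorem [Natterer (1986)], Plancherel's formula on $\theta^\perp$ and polar coordinates give the following classical identity.

LEMMA 1. *If $J(\theta)$ is bounded and $F,G$ are bounded and rapidly decreasing, then*

$$\int J(\theta)\,RF\,\overline{RG}\,d\ell=(2\pi)^{-N}\int\sigma[J]\,\hat F\,\overline{\hat G}\,d\xi, \tag{1}$$

*where, with $d_\xi\theta$ the invariant probability on the subspaces orthogonal to $\xi$,*

$$\sigma[J](\xi)=(2\pi)^k\frac{\rho_{N-k}}{\rho_N}\,|\xi|^{-k}\int_{\theta\perp\xi}J(\theta)\,d_\xi\theta. \tag{2}$$

Each observation is a plane $\ell$ meeting $D$, together with a mark $t$ in a probability space $(\mathscr M,\nu)$. A scanner without marks has a one-point $\mathscr M$. Given a weight $w$, a detection factor $a(\ell,t)$ and a background $r(\ell,t)$, all measurable, set

$$TF(\ell,t)=\int_{\ell\cap D}w(y,\theta,t)F(y)\,dy,\qquad g_f=Tf+r,\qquad d\mu=a\,d\ell\,d\nu. \tag{3}$$

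We observe the points $Z_i$ of a Poisson process with intensity $ng_f\,d\mu$, where $n$ is an integer. We assume throughout:

(A1) The weight $w$ is bounded away from zero. It is smooth in $y$ on a neighbourhood of $\bar D$, and each $y$-derivative is bounded uniformly in $(\theta,t)$.

(A2) The functions $a,r$ are bounded and nonnegative. For almost every $(\theta,t)$ they are continuous in $v$ at $\ell_\theta$.

(A3) The scanner is stable: $\|F\|_R:=\|RF\|_{L_2(d\ell)}\le C\|TF\|_{L_2(\mu)}$ for all bounded $F$ on $D$.

In PET, $k=1$ and $w(y,\theta,\cdot)$ is the probability density of the recorded time of flight for a decay at $y$. The factor $a$ combines attenuation, detector efficiency and aperture. Since $\int TF\,d\nu=RF$, Jensen's inequality and (1) give (A3) whenever $a$ is bounded below for all directions in a set $E$ with $\sigma[1_E]\ge c|\xi|^{-1}$. This covers a ring of detectors in the plane. It also covers a finite cylinder containing $\bar D$ in its interior, for which $E$ is a thin equatorial band.

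We next define the class of densities. Let $U\subset\mathbb C^N$ be a convex open neighbourhood of $\bar D$, symmetric under conjugation, which is either bounded or a tube $\{|\operatorname{Im}z|<\gamma\}$. Put $U_s=x+s(U-x)$. Let $(\mathscr H,\|\cdot\|)$ be a real Hilbert space of functions holomorphic on $U$ and real at real points, such that

$$\sup_{U_s}|F|\le C_s\|F\|\quad(0<s<1),\qquad \|F\|\le C_s\|F\|_{L_2(U_s)}\quad(s>1). \tag{4}$$

The second condition includes the requirement that every such function which is holomorphic and square integrable on $U_s$ belongs to $\mathscr H$. The Bergman space of $U$ satisfies (4) for every $x$. By the Paley–Wiener theorem, so does the space used by Cavalier (2000), for which $U$ is the tube and

$$\|F\|^2=(2\pi)^{-N}\int|\hat F(\xi)|^2e^{2\gamma|\xi|}d\xi. \tag{5}$$

Elements of $\mathscr H$ are always restricted to $D$ before $R$ or $T$ is applied. For $L,m>0$ our class, assumed nonempty, is

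$$\mathscr A=\mathscr A(L,m)=\Big\{f\in\mathscr H:\ \|f\|^2<L,\ \min_{\bar D}f>m\Big\}.$$

The geometry enters through the relative extremal function

$$u(z)=\sup\{\varphi(z):\ \varphi\text{ plurisubharmonic on }U,\ \varphi\le1,\ \varphi\le0\text{ on }D\}. \tag{6}$$

LEMMA 2. *There is a norm $p_x$ on $\mathbb R^N$ such that $u(x'+iy)/p_x(y)\to1$ as $(x',y)\to(x,0)$ with $y\ne0$.*

Let $\Omega_x=\{\xi:\xi\cdot y\le p_x(y)\text{ for all }y\}$ be the dual unit ball. The information about $x$ carried by the direction $\theta$ is

$$J_f(\theta)=\int\frac{w(x,\theta,t)^2}{g_f(\ell_\theta,t)}\,a(\ell_\theta,t)\,d\nu(t). \tag{7}$$

Define

$$V_f(x)=(2\pi)^{-N}\int_{\Omega_x}\frac{d\xi}{\sigma[J_f](\xi)},\qquad \psi_n^2(f,x)=\frac{V_f(x)}{n}\Big(\frac{\log n}{2}\Big)^{N+k}. \tag{8}$$

We shall see that $0<V_f(x)<\infty$. Our estimator is

$$f_n^*=\operatorname*{argmax}_{F\in\mathscr H,\ F\ge0\text{ on }D}\Big\{\sum_i\log g_F(Z_i)-n\int g_F\,d\mu-\frac12\|F\|^2\Big\}. \tag{9}$$

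The criterion is strictly concave, upper semicontinuous and coercive, so the maximizer exists and is unique almost surely.

THEOREM 1. *We have*

$$\lim_{n\to\infty}\ \sup_{f\in\mathscr A}\bigg|\,\mathrm E_f\Big[\Big(\frac{f_n^*(x)-f(x)}{\psi_n(f,x)}\Big)^2\Big]-1\bigg|=0.$$

*For every $f\in\mathscr A$, the ratio $(f_n^*(x)-f(x))/\psi_n(f,x)$ converges in distribution to $\mathscr N(0,1)$.*

REMARK 1. The estimator has no bandwidth and does not use $x$, $L$, $m$ or $\Omega_x$. The factor $1/2$ in (9) may be replaced by any positive constant, since rescaling the norm preserves (4).

No estimator does better, even in a small neighbourhood of a given density.

THEOREM 2. *For every $f_0\in\mathscr A$ and every $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\bar f_n}\ \sup_{f\in\mathscr A,\ \|f-f_0\|<\delta}\mathrm E_f\Big[\Big(\frac{\bar f_n-f(x)}{\psi_n(f,x)}\Big)^2\Big]\ge1,$$

*where $\bar f_n$ ranges over all estimators.*

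REMARK 2. If $r=0$, both theorems also hold for $n$ i.i.d. observations from $g_f\,d\mu$, on the part of $\mathscr A$ where $\int g_f\,d\mu=1$.

REMARK 3. Consider hyperplanes with $a=w=1$ and $r=0$. Write $Rf(s,s\cdot x)$ for the integral over the hyperplane through $x$ with normal $s$. If $\Omega_x$ is replaced by the ball of radius $1/\gamma$, then (8) becomes Cavalier's formula

$$C^*\frac{(\log n)^{2N-1}}{n}\int_{S^{N-1}}Rf(s,s\cdot x)\,ds,\qquad C^*=\frac{(2\pi)^{-2N}\pi\rho_N}{(2N-1)(2\gamma)^{2N-1}}.$$

For the norm (5), harmonic measure in a strip gives $1\le\gamma p_x(y)/|y|\le\coth(\pi d/2\gamma)$, where $d=\operatorname{dist}(x,\partial D)$. Thus his formula corresponds to an infinitely large body.

The boundary effect can be explicit. Let $D$ be the unit ball and $U=\{|z|^2+|z\cdot z-1|<\cosh2\gamma\}$. Lundin's formula [see Klimek (1991), Chapter 5] gives $\cosh(2\gamma u)=|z|^2+|z\cdot z-1|$. Hence $\Omega_x=\{|\xi|^2-(x\cdot\xi)^2\le\gamma^{-2}\}$, and

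$$\psi_n^2(f,x)=C^*\frac{(\log n)^{2N-1}}{n}\int_{S^{N-1}}\frac{Rf(s,s\cdot x)}{(1-(s\cdot x)^2)^{N-1/2}}\,ds.$$

Call an estimator *linear* if it has the form $c_n+\sum_i\zeta_n(Z_i)$ with nonrandom $c_n,\zeta_n$. Every filtered backprojection with nonrandom filters is linear. For a sequence of estimators put

$$\mathscr R_n=\sup_{f\in\mathscr A}\ \psi_n^{-2}(f,x)\,\mathrm E_f(\bar f_n-f(x))^2.$$

THEOREM 3. (i) *Linear estimators with $\mathscr R_n\to1$ exist if and only if $f\mapsto V_f(x)$ is affine on $\mathscr A$. This is the case for hyperplanes without marks.*

(ii) *Let $k=1$, $N\ge3$, $w=1$ and $r=0$, without marks. For all $A,L>0$ there is an $m>0$ such that every sequence of linear estimators has $\liminf\mathscr R_n\ge A$ on $\mathscr A(L,m)$.*

Finally, suppose that $\int w\,d\nu=1$ and that $a=a(\ell)$ is an entirely unknown function of the plane. Defrise, Rezaei and Nuyts (2012, 2014) discovered that times of flight make reconstruction possible in this situation, and studied the corresponding likelihood. We determine the accuracy that can be achieved.

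Put $\bar g_f=\int g_f\,d\nu$. The Fisher information forms with and without the marks are

$$I_f(F)=\int\frac{(TF)^2}{g_f}\,d\mu,\qquad \bar I_f(F)=\int\frac{(RF)^2}{\bar g_f}\,d\mu.$$

Let $I_f^\circ=I_f-\bar I_f$ and $J_f^\circ(\theta)=J_f(\theta)-(a/\bar g_f)(\ell_\theta)$. Define $V_f^\circ$ and $\psi_n^\circ$ by (8) with $J_f^\circ$ in place of $J_f$. We need one more assumption.

(A4) The background $r$ is bounded away from zero, and $\|F\|_R^2\le CI_f^\circ(F)$ for all $f\in\mathscr A$ and all bounded $F$ on $D$.

At the end of Section 3 we verify (A4) for PET with Gaussian timing errors and a known external source of any positive strength. Fix $M>\sup_{\mathscr A}\|f\|_\infty$, and let $f_n^\circ$ be a measurable maximizer of

$$\sum_i\log\frac{g_F}{\bar g_F}(Z_i)-\frac12\|F\|^2\qquad\text{over }F\in\mathscr H,\ 0\le F\le M\text{ on }D. \tag{10}$$

A maximizer exists by weak compactness, and (10) does not involve $a$.

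THEOREM 4. *Assume also* (A4). *Then Theorem 1 holds for $f_n^\circ$ with the normalization $\psi_n^\circ$. The normalized risk remains at most $1+O(\delta)+o(1)$, uniformly, if the true factor is any $a'(\ell)$ with $|a'-a|\le\delta a$ and $\delta$ is small. Conversely, Theorem 2 holds with $\psi_n^\circ$ when its supremum also runs over these $a'$.*

REMARK 4. Let $\chi^2(\theta)$ be the chi-square divergence of $w(x,\theta,\cdot)$ from the density $g_f/\bar g_f$ of the marks on $\ell_\theta$. The information in direction $\theta$ is $a/\bar g_f$ multiplied by $1$ without time of flight, by $1+\chi^2(\theta)$ with time of flight, and by $\chi^2(\theta)$ with time of flight and unknown $a$.

All these results take $D$ and $U$ as known and concern interior points of a positive density. We do not treat adaptation to $U$, or unknown $a$ without a background.

**3. Proofs.** We take $x=0$ and write $p,\Omega,V_f$ for $p_x,\Omega_x,V_f(x)$. Fix $s_0<1$ with $\bar D\subset s_0U$, and $\rho>0$ such that the closed real ball of radius $3\rho$ lies in $D$. Put $\bar\gamma=\sup_U|\operatorname{Im}z|$ and $z^2=z\cdot z$. Constants $c,C>0$ may change from line to line.

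PROOF OF LEMMA 2. Call $\varphi$ *admissible* on an open neighbourhood of $\bar D$ if it is plurisubharmonic and at most $1$ there, and is at most $0$ on $D$. We apply the two-constants theorem on half-discs in the complex lines $x'+\zeta y$. For $x'$ in a compact subset of $D$, it gives the upper bound in

$$|y|/\bar\gamma\le u(x'+iy)\le C|y|. \tag{11}$$

The lower bound holds because $|\operatorname{Im}z|/\bar\gamma$ is admissible. By (11), the upper semicontinuous regularization of $u$ is admissible, so it equals $u$.

We first show:

$(*)$ For each $\delta>0$, all functions admissible on $s_0U$ are at most $\delta$ on a common complex neighbourhood of $\bar D$.

Every point of $\bar D$ is the origin of real affine coordinates in which $(0,1)^N\subset D$ and the unit polydisc lies in $s_0U$. Let $\omega$ be the harmonic measure of the unit circle in the unit disc slit along $[0,1)$. It is continuous in the disc and vanishes on the slit. The two-constants theorem, applied to one variable at a time, gives $\varphi(z)\le\sum_j\omega(z_j)$. Compactness of $\bar D$ proves $(*)$.

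Next fix $\varepsilon>0$. We claim that if a real affine map $A$ is close enough to the identity, and $\varphi$ is admissible on a set containing $s_0U\cup A(U)$, then

$$\varphi(Az)\le(1+\varepsilon)u(z),\qquad z\in U,\quad|\operatorname{Re}z|\le\rho. \tag{12}$$

Indeed, $\varphi\circ A\le0$ on the real ball of radius $2\rho$, and $\varphi\circ A\le\delta$ on $D$ by $(*)$. For $x'=\operatorname{Re}z$, consider the plurisubharmonic function

$$\zeta\mapsto\varphi(A\zeta)-\delta\rho^{-2}\operatorname{Re}(\zeta-x')^2.$$

It is at most $0$ on $D$ and at most $1+\delta\bar\gamma^2\rho^{-2}$ on $U$. Its value at $z$ is at least $\varphi(Az)$. This gives (12) for small $\delta$.

For a unit vector $e$ put $q(x',\tau,e)=u(x'+i\tau e)/\tau$. For every $\varepsilon>0$ there are $\alpha\in(0,1)$ and $\eta>0$ such that

$$q(x'',\alpha\tau,e'')\le(1+\varepsilon)\,q(x',\tau,e')\qquad\text{if }|x'|,\ |x''|,\ |e'-e''|,\ \tau\le\eta. \tag{13}$$

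To see this, choose $\alpha$ close to $1$. There is a real affine map $Az=\alpha z+Ez+b$, with $|E|+|b|=O(\eta)$, which sends $x'+i\tau e'$ to $x''+i\alpha\tau e''$. Since $U$ is bounded or a tube, $Ez+b\in(1-\alpha)U$ for $z\in U$ and small $\eta$. Thus $A(U)\subset U$ by convexity, and (12) applies to $\varphi=u$.

Now consider the subharmonic function $u((\zeta_1+i\zeta_2)e)$ on the rectangle $|\zeta_1|\le\eta$, $0\le\zeta_2\le\alpha\tau$. By (11) on the bottom and sides, and (13) on the top, it is dominated by the harmonic function

$$(1+\varepsilon)q(0,\tau,e)\,\zeta_2+C\eta^{-2}\zeta_2\big(\zeta_1^2+(\tau^2-\zeta_2^2)/3\big).$$

Consequently

$$\limsup_{\tau'\to0}q(0,\tau',e)\le(1+\varepsilon)q(0,\tau,e)+C\tau^2/\eta^2.$$

Take the lower limit as $\tau\to0$ and then let $\varepsilon\to0$. This shows that $p(e)=\lim_{\tau\to0}q(0,\tau,e)$ exists.

By (13), $q(x',\tau,e')\to p(e)$ as $(x',\tau,e')\to(0,0,e)$. Hence $p$ is continuous and the convergence is uniform in the direction. Extend $p$ homogeneously. Then $p(\operatorname{Im}z)$ is the locally uniform limit of $\lambda u(z/\lambda)$ as $\lambda\to\infty$, so it is plurisubharmonic, and therefore $p$ is convex. It is even by symmetry and positive by (11). □

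PROOF OF THEOREM 1. We shall show that the risk of $f_n^*(0)$ is asymptotically $\Gamma_\lambda(f)/n$ with $\lambda=\frac12\log n$, where

$$\Gamma_\lambda(f)=\sup_{0\ne F\in\mathscr H}\frac{F(0)^2}{Q_\lambda(F)},\qquad Q_\lambda(F)=I_f(F)+e^{-2\lambda}\|F\|^2. \tag{14}$$

Here $I_f(F)=\int(TF)^2g_f^{-1}d\mu$ as above, and we use the same letter for a quadratic form and its bilinear form. Most of the work is the evaluation of (14). Lemmas 3 and 4 show that the relevant frequencies near $0$ are those in $\lambda\Omega$, and Lemma 5 finds the information at each frequency.

By (1), $\|F\|_R$ is a constant multiple of $\||\xi|^{-k/2}\hat F\|_2$. Therefore

$$\Big|\int F\Phi\Big|\le C\|F\|_R\,\big\||\xi|^{k/2}\hat\Phi\big\|_2. \tag{15}$$

LEMMA 3. *Let $\varepsilon>0$, and let $\hat\beta\in C_c^\infty$ be real, even and equal to $1$ on $(1+2\varepsilon)\Omega$. Uniformly in $F\in\mathscr H$, as $\lambda\to\infty$,*

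$$\|F\|_\infty\le C\lambda^{N+k}\big(\|F\|_R+e^{-\lambda}\|F\|\big), \tag{16}$$

$$\Big|F(0)-\int_DF(y)\lambda^N\beta(\lambda y)\,dy\Big|\le o(1)\big(\|F\|_R+e^{-\lambda}\|F\|\big). \tag{17}$$

PROOF. By (4) and the Bernstein–Walsh theorem [Siciak (1962)] on the convex hull of $\bar D$, there is for each $d$ a polynomial $P$ of degree at most $d$ with

$$\|F-P\|_\infty\le Ce^{-cd}\|F\|. \tag{18}$$

Every point of $\bar D$ is the vertex of a convex cone of fixed shape inside $D$. On such a cone, Markov's inequality gives $|\nabla P|\le Cd^2\|P\|_\infty$. Hence $|P|\ge\|P\|_\infty/2$ on some ball of radius $cd^{-2}$ in $D$. Apply (15) to a smooth probability density adapted to this ball. We get $\|P\|_\infty\le Cd^{N+k}\|P1_D\|_R$. Taking $d$ of order $\lambda$ in (18) proves (16).

By (16), it suffices for (17) to prove a bound $O(\lambda^{-j})$, for every $j$, when $\|F\|_\infty+e^{-\lambda}\|F\|\le1$. In that case $\lambda^{-1}\log(|F|/C_s)$ is admissible on $sU$ for $s_0<s<1$, if we take $C_s\ge1$. Use (12) with $Az=sz$ and $s$ close to $1$, and then Lemma 2. For some $\rho_1\in(0,\rho)$,

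$$|F(z)|\le C\exp\big((1+\varepsilon)\lambda p(\operatorname{Im}z)\big),\qquad|z|\le2\rho_1.$$

Let $\xi\notin(1+2\varepsilon)\lambda\Omega$, and let the unit vector $e$ maximize $\xi\cdot e/p(e)$. Then $G(z)=F(z)e^{i\xi\cdot z}$ satisfies $|G(y+i\tau e)|\le Ce^{-c\tau|\xi|}$ for $|y|\le\rho_1$ and $0\le\tau\le\rho_1$.

Take a smooth cutoff $\chi$ supported in $\{|y|<\rho_1\}$ and equal to $1$ near $0$, and put

$$\Phi(\tau)=\int G(y+i\tau e)\sum_{l=0}^j\frac{(i\tau\,e\cdot\nabla)^l\chi(y)}{l!}\,dy.$$

Since $\partial_\tau G=ie\cdot\nabla_yG$, integration by parts makes the sum in $\Phi'$ telescope. Thus $|\Phi'(\tau)|\le C\tau^je^{-c\tau|\xi|}$. Also $\Phi(\rho_1)$ is exponentially small in $|\xi|$, so $\widehat{\chi F}(\xi)=\Phi(0)=O(|\xi|^{-j-1})$. It follows that

$$F(0)-\int\chi F\,\lambda^N\beta(\lambda y)\,dy=(2\pi)^{-N}\int\widehat{\chi F}(\xi)\big(1-\hat\beta(\xi/\lambda)\big)d\xi=O(\lambda^{N-j-1}).$$

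As $\beta$ is a Schwartz function, removing $\chi$ changes the integral by less than any power of $1/\lambda$. □

LEMMA 4. *Let $h$ be real with $\hat h\in C_c^\infty(\operatorname{int}\Omega)$. There are $\kappa<1$, $\varepsilon>0$ and $F_\lambda\in\mathscr H$ such that, for large $\lambda$,*

$$\|F_\lambda\|\le Ce^{\kappa\lambda},\qquad\sup_{y\in D}\big|F_\lambda(y)-h(\lambda y)e^{-2\varepsilon\lambda|y|^2}\big|\le Ce^{-c\lambda}.$$

PROOF. The entire function $h$ satisfies $|h(z)|\le Ce^{\kappa_0p(\operatorname{Im}z)}$ for some $\kappa_0<1$. Choose $\kappa_1\in(\kappa_0,1)$ and $\varepsilon>0$ with $\kappa=\kappa_1+16\varepsilon\bar\gamma^2<1$. On $sU$ put $\varphi(z)=\kappa_1u(z/s)$. Here $s\in(1,2)$ is so close to $1$ that $\kappa_0s<\kappa_1$ and, by $(*)$, $\varphi\le\varepsilon\rho^2$ near $\bar D$. By Lemma 2, $\varphi(z)\ge\kappa_0p(\operatorname{Im}z)$ on a complex ball $\{|z|\le2\rho_1\}\subset U$. Let $\chi$ be a smooth cutoff supported in this ball and equal to $1$ for $|z|\le\rho_1$.

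We use Theorem 4.4.2 of Hörmander (1990): on a pseudoconvex open set, for a plurisubharmonic weight $\Phi$ and a $\bar\partial$-closed $(0,1)$-form $\alpha$, there is a solution of $\bar\partial Y=\alpha$ with

$$\int|Y|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\Phi}.$$

Apply this on $sU$ with $\Phi=2\lambda(\varphi+\varepsilon|z|^2)$ and $\alpha=h(\lambda z)\bar\partial\chi$. The right side is at most $Ce^{-2\varepsilon\rho_1^2\lambda}$. The function

$$F_\lambda(z)=\big(\chi(z)h(\lambda z)-Y(z)\big)e^{-2\varepsilon\lambda z^2}$$

is holomorphic on $sU$, and

$$e^{\Phi}\,|e^{-2\varepsilon\lambda z^2}|^2=\exp\big(2\lambda(\varphi-\varepsilon|z|^2+4\varepsilon|\operatorname{Im}z|^2)\big). \tag{19}$$

On $sU$, (19) is at most $Ce^{2\kappa\lambda}(1+|z|^2)^{-2}$. Hence $\|F_\lambda\|_{L_2(sU)}\le Ce^{\kappa\lambda}$.

On the complex $1/\lambda$-neighbourhood of $D$, (19) is bounded. Indeed, there $\varphi\le C/\lambda$ for $|z|\le\rho$ by (11), and $\varphi\le\varepsilon|z|^2$ for $|z|\ge\rho$. On this neighbourhood, both $Ye^{-2\varepsilon\lambda z^2}$ and $(1-\chi)h(\lambda z)e^{-2\varepsilon\lambda z^2}$ therefore have exponentially small $L_2$-norm. Their sum is the holomorphic function $h(\lambda z)e^{-2\varepsilon\lambda z^2}-F_\lambda$, so the mean value inequality gives the bound on $D$. Finally, replace $F_\lambda(z)$ by $\frac12(F_\lambda(z)+\overline{F_\lambda(\bar z)})$ and use (4). □

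Fix $f\in\mathscr A$ and write $g=g_f$, $I=I_f$, $\sigma=\sigma[J_f]$. Let $\mathscr E$ be the completion of the real Schwartz space under $\|\cdot\|_R$. On $\mathscr E$ define the bounded form

$$I^0(F,G)=(2\pi)^{-N}\int\sigma\hat F\,\overline{\hat G}\,d\xi.$$

The dilation $h_\lambda(y)=\lambda^{(N+k)/2}h(\lambda y)$ preserves $\|\cdot\|_R$ and $I^0$. Let $\mathscr D$ be the image of $C_c^\infty(\mathbb R^N)$ under the $k$th power of the Laplacian. It is dense in $\mathscr E$, since any $F$ orthogonal to it has $|\xi|^k\hat F=0$.

LEMMA 5. *Let $F$ be bounded on $D$.*

(a) *We have $c\|F\|_R^2\le I(F)\le C\|F\|_\infty^2$. If $F$ is supported in $\{|y|\le\rho\}$, then $I(F)\le C\|F\|_R^2$.*

(b) *For each $h\in\mathscr D$, $|I(h_\lambda,F)-I^0(h_\lambda,F)|\le o(1)\|F\|_R$ as $\lambda\to\infty$, uniformly in $F$.*

(c) *We have $c\le|\xi|^k\sigma(\xi)\le C$ almost everywhere.*

PROOF. Multiply $w$ by a cutoff in $y$ and expand it in a Fourier series on a cube. On $D$,

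$$w(y,\theta,t)=\sum_\omega w_\omega(\theta,t)e^{i\omega\cdot y},\qquad|w_\omega|\le C\|w\|_*(1+|\omega|)^{-N-k-1},$$

where $\|w\|_*$ bounds the $y$-derivatives of order at most $N+k+1$ near $\bar D$. Since $k<N$, the norm $\|\cdot\|_R$ is equivalent to the Sobolev norm of order $-k/2$ on functions supported in $\bar D$. Multiplication by $e^{i\omega\cdot y}$ has norm at most $C(1+|\omega|)^{k/2}$ in that space. Summing over $\omega$ gives

$$\|TF\|_{L_2(d\ell\,d\nu)}\le C\|w\|_*\|F\|_R. \tag{20}$$

The intensity $g$ is bounded, it is bounded below on planes meeting $\{|y|\le\rho\}$, and $|TF|\le g\|F\|_\infty/m$. With (A3) and (20), these facts prove (a).

For (b), put $b(\theta,t)=w(0,\theta,t)(a/g)(\ell_\theta,t)$. The set $\partial D\cap\theta$ is null in $\theta$ for almost every $\theta$, and for such $\theta$ the function $Tf$ is continuous in $v$ at $v=0$. By (A1) and (A2),

$$\lambda^{-(N-k)/2}\,\frac{a\,Th_\lambda}{g}(\theta,v/\lambda,t)\longrightarrow b(\theta,t)\,Rh(\theta,v)$$

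almost everywhere. These functions are uniformly bounded and vanish outside a fixed bounded set of $v$. Hence $a\,Th_\lambda/g-b\,Rh_\lambda\to0$ in $L_2(d\ell\,d\nu)$. By (20),

$$I(h_\lambda,F)=\sum_\omega\int J_\omega(\theta)\,Rh_\lambda\,R(e^{i\omega\cdot y}F)\,d\ell+o(1)\|F\|_R,\qquad J_\omega=\int b\,w_\omega\,d\nu.$$

Since $\sum_\omega J_\omega=J_f$, subtracting $I^0(h_\lambda,F)$ replaces $e^{i\omega\cdot y}$ by $e^{i\omega\cdot y}-1$ in this sum. By (1), the resulting term with index $\omega$ is

$$\int F(y)(e^{i\omega\cdot y}-1)\,\lambda^{(N-k)/2}\Phi_\omega(\lambda y)\,dy,\qquad\hat\Phi_\omega=\sigma[J_\omega]\hat h.$$

By (15) and scaling, its modulus is at most

$$C\|F\|_R\,\big\||\xi|^{k/2}\big(\hat\Phi_\omega(\xi+\omega/\lambda)-\hat\Phi_\omega(\xi)\big)\big\|_2.$$

The function $|\xi|^{-k}\hat h$ is bounded and rapidly decreasing. Thus the last norm is at most $C(1+|\omega|)^{k/2}\sup|J_\omega|$, which is summable. It tends to zero for each $\omega$, by continuity of translation in $L_2$. Dominated convergence proves (b).

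By (b), $I(h_\lambda)\to I^0(h)$ for $h\in\mathscr D$. By (a) and density, $I^0\ge c\|\cdot\|_R^2$ on $\mathscr E$. Since $\sigma$ is even, this is the lower bound in (c). The upper bound holds because $J_f$ is bounded. □

LEMMA 6. *As $\lambda\to\infty$, $\Gamma_\lambda(f)=V_f\lambda^{N+k}(1+o(1))$, uniformly in $f\in\mathscr A$.*

PROOF. For the upper bound, take $\beta$ as in Lemma 3, with $0\le\hat\beta\le1$ and $\hat\beta$ supported in $(1+3\varepsilon)\Omega$. Define $h^*\in\mathscr E$ by $\widehat{h^*}=\hat\beta/\sigma$. Then

$$I^0(h^*)\le(1+3\varepsilon)^{N+k}V_f,\qquad\int_DF(y)\lambda^N\beta(\lambda y)\,dy=\lambda^{(N+k)/2}I^0(h^*_\lambda,F1_D).$$

Choose $h\in\mathscr D$ with $\|h-h^*\|_R\le\varepsilon$. Lemma 5 and the Cauchy–Schwarz inequality give

$$|I^0(h^*_\lambda,F1_D)|\le|I(h_\lambda,F)|+(C\varepsilon+o(1))\|F\|_R\le\big(V_f^{1/2}+C\varepsilon+o(1)\big)I(F)^{1/2}.$$

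With (17), and $\varepsilon\to0$, we obtain $\limsup\lambda^{-N-k}\Gamma_\lambda\le V_f$.

For the lower bound, take $h$, $\varepsilon$ and $F_\lambda$ from Lemma 4, and a cutoff $\chi$ supported in $\{|y|\le\rho\}$ and equal to $1$ near $0$. The functions $h^{[\lambda]}(y)=\chi(y/\lambda)e^{-2\varepsilon|y|^2/\lambda}h(y)$ converge to $h$ in $L_1\cap L_2$, hence in $\mathscr E$. Moreover,

$$\big\|\lambda^{(N+k)/2}F_\lambda-(h^{[\lambda]})_\lambda\big\|_\infty\to0.$$

Approximate $h$ by elements of $\mathscr D$. The two upper bounds in Lemma 5(a), together with Lemma 5(b), then show that $\lambda^{N+k}I(F_\lambda)\to I^0(h)$. The term $e^{-2\lambda}\|F_\lambda\|^2$ is exponentially small, and $F_\lambda(0)\to h(0)$. So

$$\liminf\lambda^{-N-k}\Gamma_\lambda\ge h(0)^2/I^0(h).$$

The right side tends to $V_f$ when $\hat h$ tends to $1_\Omega/\sigma$ in $L_2(\sigma\,d\xi)$.

Finally, if $\|f/f'-1\|_\infty\le\varepsilon$, then $|g_f/g_{f'}-1|\le\varepsilon$. The ratios $\Gamma_\lambda(f)/\Gamma_\lambda(f')$ and $V_f/V_{f'}$ then also lie in $[1-\varepsilon,1+\varepsilon]$. Uniformity follows because $\mathscr A$ is totally bounded in $C(\bar D)$. □

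We now return to the estimator. Let $\lambda=\frac12\log n$ and write $Q=Q_\lambda$, $\Gamma=\Gamma_\lambda(f)$, $|F|_Q=Q(F)^{1/2}$. All bounds below are uniform in $f\in\mathscr A$.

Let $K$ represent evaluation at $0$ in $(\mathscr H,Q)$, so that $Q(K)=K(0)=\Gamma$. Define $\lambda'$ by $e^{-2\lambda'}=1/(2n)$. Testing (14) with $K$ gives

$$\Gamma_{\lambda'}\ge\frac{\Gamma^2}{\Gamma-\|K\|^2/(2n)}.$$

Since $\Gamma_{\lambda'}/\Gamma\to1$ by Lemma 6, we conclude that

$$\|K\|^2/n=o(\Gamma),\qquad I(K)=\Gamma(1+o(1)). \tag{21}$$

Put $SF=TF/g$. By (16) and Lemma 5(a),

$$|SF|\le\|F\|_\infty/m\le B|F|_Q,\qquad B=C\lambda^{N+k}.$$

Thus $SF(Z)=Q(s(Z),F)$ for an element $s(Z)$ with $|s(Z)|_Q\le B$. Define

$$W_1=\frac1n\sum_is(Z_i)-\int s\,g\,d\mu,\qquad W_2=\frac1n\sum_is(Z_i)\otimes s(Z_i)-\int s\otimes s\;g\,d\mu.$$

The data are a superposition of $n$ independent Poisson processes of intensity $g\,d\mu$. Hence $W_1$ and $W_2$ are averages of $n$ i.i.d. centred variables, with values in $(\mathscr H,Q)$ and in its Hilbert–Schmidt operators. By the Marcinkiewicz–Zygmund inequality in Hilbert spaces, their $q$th moments are $O(B^{2q}n^{-q/2})$ for every $q\ge2$.

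Let $n'$ be the number of observations. Let $\mathscr G$ be the event that $W_1$ and $W_2$ have norms at most $n^{-2/5}$ and that $n'\le Cn$. For a suitable $C$, its complement has probability smaller than any power of $1/n$.

Let $\Psi(\Delta)$ be $1/n$ times the increase of the criterion (9) from $f$ to $f+\Delta$. Define $\Delta_0$ by

$$Q(\Delta_0,F)=Q(W_1,F)-\langle f,F\rangle/n,\qquad F\in\mathscr H.$$

On $\mathscr G$ we have $|\Delta_0|_Q\le2n^{-2/5}$ for large $n$. If $|\Delta|_Q\le Cn^{-1/5}$, then $\|\Delta\|_\infty=o(1)$ and $f+\Delta$ is feasible. Expanding $\log(1+S\Delta)$ gives, on $\mathscr G$,

$$\Psi(\Delta)=Q(\Delta_0,\Delta)-\tfrac12|\Delta|_Q^2+O\big(n^{-2/5}|\Delta|_Q^2+B^3|\Delta|_Q^3\big). \tag{22}$$

In particular $\Psi<0$ on the sphere $|\Delta|_Q=n^{-1/5}$. By concavity, $\Delta^*=f_n^*-f$ lies inside this sphere. The inequality $\Psi(\Delta^*)\ge0$ and (22) then give $|\Delta^*|_Q\le3|\Delta_0|_Q$. The inequality $\Psi(\Delta^*)\ge\Psi(\Delta_0)$ now gives

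$$|\Delta^*-\Delta_0|_Q^2\le CB^3n^{-6/5},\qquad\text{so}\qquad|\Delta^*(0)-\Delta_0(0)|^2=o(\Gamma/n)\quad\text{on }\mathscr G. \tag{23}$$

On the whole sample space, comparing the criterion at $f_n^*$ and at $f$ yields $\|f_n^*\|^2\le Cn+Cn'\|f_n^*\|$. Thus $\Delta^*(0)$, like $\Delta_0(0)$, has a fourth moment of polynomial growth in $n$. By the Cauchy–Schwarz inequality, the complement of $\mathscr G$ is negligible, and $\mathrm E_f|\Delta^*(0)-\Delta_0(0)|^2=o(\Gamma/n)$.

It remains to examine

$$\Delta_0(0)=Q(W_1,K)-\langle f,K\rangle/n.$$

The first term is centred with variance $I(K)/n$. The square of the second is at most $L\|K\|^2/n^2$. Now (21) and Lemma 6 give the assertion about the risk. The Liapounov ratio of the first term is $O(B^3/\sqrt n)$, which gives asymptotic normality. □

PROOF OF THEOREM 2. The extremal function in (14) provides a hardest one-dimensional family. Let $\lambda=\frac12\log n$ and $\lambda'=\lambda-\log\lambda$. Choose $F$ with $Q_{\lambda'}(F)=1$ and $F(0)^2=\Gamma_{\lambda'}(f_0)$, where the form is taken at $f_0$. Then $I_{f_0}(F)\le1$ and $\|F\|\le\sqrt n/\lambda$.

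Put $f_\tau=f_0+\tau F$ for $|\tau|\le\tau_n=(\lambda/n)^{1/2}$. We have $\|f_\tau-f_0\|\le\lambda^{-1/2}$, so for large $n$ this family lies in the required neighbourhood. Uniformly in $\tau$, $V_{f_\tau}/V_{f_0}\to1$, and the Fisher information for $\tau$ is $nI_{f_\tau}(F)\le n(1+o(1))$.

The prior density $\tau_n^{-1}\cos^2(\pi\tau/2\tau_n)$ has information $\pi^2/\tau_n^2$. By the Van Trees inequality [Gill and Levit (1995)] and Lemma 6, every estimator has Bayes risk at least

$$\frac{\Gamma_{\lambda'}(f_0)}{n(1+o(1))+\pi^2n/\lambda}=\psi_n^2(f_0,0)(1+o(1)).$$

This proves the theorem. □

For Remark 2, note that $\int TF\,d\mu=I_f(F,f)$ and $I_f(f)=1$ in that model. The only change in the proof of Theorem 1 is that the variance becomes $(I(K)-I(K,f)^2)/n$, where $I(K,f)=f(0)-\langle K,f\rangle/n=O(1)$. In the proof of Theorem 2, replace $F$ by $F-I_{f_0}(F,f_0)f_0$. This keeps the total mass equal to $1$, does not increase $I_{f_0}(F)$, and changes $F(0)$ and $\|F\|$ by $O(1)$.

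PROOF OF THEOREM 3. When it is finite, the risk of a linear estimator equals

$$\Big(c_n+n\int\zeta_ng_f\,d\mu-f(0)\Big)^2+n\int\zeta_n^2g_f\,d\mu,$$

which is convex in $f$. Let $f_1,f_2\in\mathscr A$ have midpoint $f_0$. For small $\Delta$, the risk at $f_0+\Delta$ is at most the average of the risks at $f_1+\Delta$ and $f_2+\Delta$. Apply Theorem 2 at $f_0$ and let $\delta\to0$. We obtain

$$\liminf_{n\to\infty}\mathscr R_n\ge\frac{2V_{f_0}}{V_{f_1}+V_{f_2}}. \tag{24}$$

(i) By (2) and (7), $1/\sigma[J_f](\xi)$ is a multiple of a weighted harmonic mean of values of $g_f$. Hence $V_f$ is concave in $f$. If it is not affine, the right side of (24) exceeds $1$ for some pair $f_1,f_2$.

Suppose that it is affine. Fix $f_1\in\mathscr A$, let $K$ be the representer in (21) at $f_1$, and put $\zeta=TK/g_{f_1}$. The linear estimator $n^{-1}\sum_i\zeta(Z_i)-\int\zeta r\,d\mu$ has mean

$$I_{f_1}(K,f)=f(0)-\langle K,f\rangle/n.$$

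Its bias is uniformly negligible by (21). Write its variance as $A_n(f)\lambda^{N+k}/n$. The functions $A_n$ are affine, and $A_n(f_1)\to V_{f_1}$. They are equicontinuous on $\mathscr A$ for $\|\cdot\|_\infty$, by the comparison of intensities used in Lemma 6. Theorem 2 therefore implies $\liminf A_n(f)\ge V_f$ for every $f\in\mathscr A$.

Since $\mathscr A$ is open, we can write $f_1=\alpha f+(1-\alpha)f'$ with $f'\in\mathscr A$ and $0<\alpha<1$. Then

$$\alpha\big(A_n(f)-V_f\big)+(1-\alpha)\big(A_n(f')-V_{f'}\big)\to0.$$

Both terms have nonnegative lower limits, so $A_n(f)\to V_f$. Total boundedness makes the convergence uniform, and $\mathscr R_n\to1$. For hyperplanes without marks, the harmonic mean has a single term, so $V_f$ is affine.

(ii) Here $V_f=\mathscr V(q)$ depends only on $q(\theta)=Rf(\ell_\theta)$, through $J_f=a_0/q$ with $a_0(\theta)=a(\ell_\theta)$. Regard these as even functions on $S^{N-1}$. For $0<\varrho<1$ let

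$$q_j^\pm(\theta)=1\pm\varrho\cos(j\theta_1).$$

As $j\to\infty$, $a_0/q_j^\pm$ converges weakly in $L_2$ to $(1-\varrho^2)^{-1/2}a_0$. Averaging over great subspheres is a compact operator on $L_2(S^{N-1})$ for $N\ge3$, because its eigenvalues on spherical harmonics tend to zero. So $\sigma[a_0/q_j^\pm]$ converges in $L_2(S^{N-1})$ to $(1-\varrho^2)^{-1/2}\sigma[a_0]$. These functions are uniformly bounded below on the sphere, by Lemma 5(c). Consequently

$$\frac{2\mathscr V(1)}{\mathscr V(q_j^+)+\mathscr V(q_j^-)}\longrightarrow(1-\varrho^2)^{-1/2}.$$

Fix $\varrho$ and $j$ for which this ratio exceeds $A$.

Every positive continuous even $q$ is a uniform limit of functions $Rf(\ell_\theta)$ with $f$ positive and continuous on $\bar D$. Indeed, take $f(y)=\varepsilon+q(y/|y|)b(|y|)$, where $b\ge0$ is continuous, is supported in $(0,\rho)$ and has integral $1/2$. Such an $f$ is in turn a uniform limit on $\bar D$ of functions $P(z)e^{-z^2}$ with $P$ a real polynomial, and these belong to $\mathscr H$.

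We thus find $f_1,f_2\in\mathscr H$, positive on $\bar D$, for which the right side of (24) exceeds $A$. This ratio is unchanged when both functions are multiplied by a small constant. After doing so, both belong to $\mathscr A(L,m)$ for some $m>0$. □

PROOF OF THEOREM 4. Put $\bar SF=RF/\bar g_f$. Then

$$I_f^\circ(F)=\int(SF-\bar SF)^2g_f\,d\mu.$$

Lemma 5 holds for $I_f^\circ$ and $J_f^\circ$. Part (a) follows from (A4) and $I_f^\circ\le I_f$. Part (b) follows by subtracting the statements for the scanners with and without marks, and part (c) follows as before. Also, (20) and (A4) give

$$|I_f^\circ(F)-I_{f'}^\circ(F)|\le C\|f-f'\|_\infty\|F\|_R^2\le C\|f-f'\|_\infty I_f^\circ(F).$$

These are the only properties of $I_f$ used in Lemma 6. So that lemma and (21) hold for $I_f^\circ$ and $V_f^\circ$. From now on $Q$ is formed with $I_f^\circ$.

For $F=f+\Delta$, the log-likelihood ratio of one observation in (10) is

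$$\Lambda_F=\log(1+S\Delta)-\log(1+\bar S\Delta).$$

Its linear term has integral zero against $g_f\,d\mu$, and its quadratic term has integral $-I_f^\circ(\Delta)/2$. Let $\bar s$ represent $\bar S$. Then (22) holds with $W_1$ built from $s-\bar s$ and $W_2$ from $s\otimes s-\bar s\otimes\bar s$. The criterion is no longer concave, so we need another proof that the maximizer satisfies $|\Delta|_Q\le Cn^{-1/5}$.

Since $r$ is bounded below, $\Lambda_F$ is bounded on the feasible set and Lipschitz in $F$ for $\|\cdot\|_\infty$. Therefore $\|f_n^\circ\|^2\le Cn$ on $\mathscr G$. By (18), the feasible $F$ with $\|F\|^2\le Cn$ admit a $1/n$-net for $\|\cdot\|_\infty$ with log-cardinality $O(\lambda^{N+1})$. Bernstein's inequality for Poisson integrals and a union bound give

$$\sup_F\Big|\frac1n\sum_i\Lambda_F(Z_i)-\int\Lambda_Fg_f\,d\mu\Big|\le n^{-2/5}$$

over this set, outside an event of probability smaller than any power of $1/n$.

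The bounded function $X=e^{\Lambda_F}-1=(S\Delta-\bar S\Delta)/(1+\bar S\Delta)$ has integral zero against $g_f\,d\mu$. From $\log(1+X)\le X-cX^2$ we get $\int\Lambda_Fg_f\,d\mu\le-cI_f^\circ(\Delta)$. Comparing (10) at $f_n^\circ$ and at $f$ now yields

$$cI_f^\circ(f_n^\circ-f)+\frac{\|f_n^\circ\|^2}{2n}\le n^{-2/5}+\frac L{2n}.$$

Hence $|f_n^\circ-f|_Q\le Cn^{-1/5}$, and (23) follows as before. The exceptional events are harmless because $0\le f_n^\circ(0)\le M$. The rest of the proof of Theorem 1 is unchanged.

If $a$ is replaced by $a'$ with $|a'-a|\le\delta a$, then $I_f^\circ$ and $\Gamma_\lambda$ change by factors $1+O(\delta)$. The argument for (21) gives $\|K\|^2/n\le(O(\delta)+o(1))\Gamma$. The same proof then gives the stated bound on the risk.

For the lower bound, construct $f_\tau$ as in the proof of Theorem 2, using $I_{f_0}^\circ$. Pair it with the factor $a_\tau=a\,\bar g_{f_0}/\bar g_{f_\tau}$, which satisfies $|a_\tau-a|\le o(1)a$. The logarithmic derivative of the intensity $a_\tau g_{f_\tau}$ is $SF-\bar SF$, evaluated at $f_\tau$. The Fisher information for $\tau$ is therefore $n(1+o(1))I_{f_0}^\circ(F)$, and the Van Trees inequality concludes the proof. □

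We finish by verifying (A4) for PET. Let $k=1$, identify $\theta$ with a unit vector, and let $\nu$ be uniform on a compact interval. Let $w(y,\theta,\cdot)$ be a Gaussian density centred at $y\cdot\theta$, renormalized on this interval. Suppose that $\bar D\subset\{|y|<d_0\}$. Let $f_e\ge0$ be a known continuous source with compact support in $\{|y|\ge2d_0\}$, such that $Rf_e\ge c_0>0$ on lines meeting $D$. The background $r=\int_\ell wf_e$ is then bounded away from zero.

For bounded $b$, the integral $\int b\,w\,d\nu$ is a function $\tilde b$ of $y\cdot\theta$. These functions are dense in $C^{N+k+1}$ of any compact interval. This follows from the Hahn–Banach theorem, because the convolution of a Gaussian with a nonzero compactly supported distribution cannot vanish on an interval.

On lines meeting $D$, the source lies in $|y\cdot\theta|\ge\sqrt3\,d_0$. We may thus choose $\tilde b$ with $C^{N+k+1}$-norm at most $\varepsilon$ on $[-d_0,d_0]$ and with $\tilde b\ge2/c_0$ on the source. For small $\varepsilon$, we then have $\int b\,g_f\,d\nu\ge1$ for all $f\in\mathscr A$.

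Put $Y=TF-g_f\bar SF$, so that $\|Y\|_{L_2(\mu)}^2\le CI_f^\circ(F)$. Integrate $Y$ against $b$ and apply (20) to the weight $\tilde b$. This gives

$$\|\bar SF\|_{L_2(\mu)}\le C_\varepsilon\|Y\|_{L_2(\mu)}+C\varepsilon\|F\|_R.$$

By (A3), $\|F\|_R\le C\|Y\|_{L_2(\mu)}+C\|\bar SF\|_{L_2(\mu)}$. Combining the two inequalities with $\varepsilon$ small proves (A4).
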